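# A sharp residual threshold for the Riemannian regularized Gauss–Newton method in randomly sampled matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Riemannian regularized Gauss–Newton method of Zhu and Yuan for noiseless matrix completion with known rank $l$. Their superlinear convergence theorem presupposes that the iterates tend to a nondegenerate point of zero residual. For an incoherent target $A$ whose entries are observed independently with probability $p$, we replace this hypothesis by one inequality on the objective value. If $A$ is $n\times n$ with incoherence $\mu_0$, then $O_\varepsilon(\mu_0 ln(\log n+\log^2(2\mu_0 l)))$ observations suffice for the following to hold with high probability. The unmodified method converges to $A$ from every rank-$l$ matrix whose observed residual has norm at most $(1-\varepsilon)p\,\sigma_l(A)$. The starting matrix is not assumed to be incoherent, close to $A$, or independent of the sample. Convergence is linear from the first step, at a rate independent of the dimension, rank and condition number, and it is quadratic for suitable parameters. For $p\le 1/2$ the threshold is sharp. At level $(1+\varepsilon)p\,\sigma_l(A)$ the sublevel set is unbounded for every such target, and for explicit targets of every rank it contains a spurious stationary point.

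**Keywords:** low-rank matrix completion; fixed-rank manifold; Riemannian Gauss–Newton method; error bound; sharp threshold

**Mathematics Subject Classification:** 15A83, 65K05, 90C26, 90C30

## 1. Introduction

We want to recover a matrix $A\in\mathbb R^{m\times n}$ of rank $l$ from its entries on an index set $\Omega$. Following [16], we consider

$$\min_X\ F(X):=\tfrac12\|\mathcal P_\Omega(X-A)\|^2\quad\text{s.t.}\quad X\in\mathcal M_l. \tag{1}$$

Here $\mathcal M_l$ is the manifold of rank-$l$ matrices, $\|\cdot\|$ is the Frobenius norm, and $\mathcal P_\Omega$ replaces the entries outside $\Omega$ by zero.

Zhu and Yuan [19] solve (1) by a Riemannian regularized Gauss–Newton method (RRGN) with inexact conjugate gradient (CG) solves and a line search. Under a descent inequality assumed along the iterates, they show that the gradients tend to zero [19, Theorem 4.3]. They obtain a superlinear rate by assuming that the iterates converge to a point with zero residual and positive definite Hessian [19, Theorem 4.8]. These theorems allow any $\Omega$. They do not say when their hypotheses hold, when the fast rate begins, or whether the limit is $A$.

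More is known when the entries are sampled independently with probability $p$. Let $m=n$, and let $\mu_0$ and $\kappa$ be the incoherence and the condition number of $A$. With $O(\mu_0ln\log n)$ observations, Zilber and Nadler [20, Theorem 3.7] prove quadratic convergence of a factorized Gauss–Newton method within a distance of order $\sqrt{p/\kappa}\,\sigma_l(A)$ from $A$. Cai, Lu and You [1] prove eventual quadratic convergence of Riemannian Gauss–Newton with $O(\mu_0ln\log n\log(2\mu_0l\kappa))$ observations. They use exact inner solves and a special initialization that is independent of the entries used by the iteration. They also show that Riemannian gradient descent converges throughout the ball of radius $\sqrt p\,\sigma_l(A)/128$. Hariri [10] reaches the optimal order $\mu_0ln\log n$ of [3] with a different algorithm.

These guarantees need a prescribed initialization or prior knowledge that the full matrix $X_0-A$ is small. A descent method, however, sees and controls only the observed part of this matrix. In rank-one matrix sensing, restricted isometry gives a recovery criterion in terms of the objective value alone [18]. Entrywise sampling has no such isometry. The usual substitutes constrain or penalize the coherence of the variable [9, 12, 14], which RRGN does not do.

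This paper makes two contributions. First, we find the objective value below which RRGN always succeeds. For an incoherent target and nearly optimally many random observations (Assumption A), with high probability the condition

$$\|\mathcal P_\Omega(X_0-A)\|\le(1-\varepsilon)\,p\,\sigma_l(A)$$

implies convergence to $A$. The rate estimate holds at every iteration and has dimension-free constants (Theorem 4.4). Both hypotheses of [19] become conclusions. Second, for $p\le1/2$ we show that $1-\varepsilon$ cannot be replaced by $1+\varepsilon$ (Section 5).

The sublevel set turns out to lie in a ball of radius $O_\varepsilon(\sqrt p\,\sigma_l(A))$, so we do not improve the order of the radius in [1]. The gain is that closeness to $A$ is proved from the observed residual, among all rank-$l$ matrices, up to the exact level at which this becomes false. The main tool is a sampling inequality valid for every matrix of rank at most $l$, however coherent (Proposition 4.2).

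Section 2 collects geometric and probabilistic facts, and Section 3 recalls the method. Section 4 proves convergence, Section 5 proves sharpness, and Section 6 concludes. One sampling lemma is proved in Appendix A.

We use the following notation. The symbol $\|\cdot\|$ also denotes the Euclidean norm of a vector. The spectral norm, nuclear norm and largest row norm are $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_{2,\infty}$. The pseudoinverse of $X$ is $X^+$. If $U$ has orthonormal columns, then $P_U=UU^\top$ and $P_U^\perp=I-P_U$. We fix a thin singular value decomposition (SVD) $A=U_*\Sigma_*V_*^\top$ and put

$$N:=\max\{m,n\}\ge2,\qquad \lambda:=\max\{\|U_*\|_{2,\infty}^2,\|V_*\|_{2,\infty}^2\},\qquad \omega(X):=\frac{\|\mathcal P_\Omega(X-A)\|}{p\,\sigma_l(A)}.$$

Thus $\lambda N\ge1$, and $\lambda=\mu_0l/n$ in the square case. We assume $l<\min\{m,n\}$, which our sampling conditions imply in any case.

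## 2. Preliminaries

### 2.1. Geometry of the fixed-rank manifold

Let $X=U\Sigma V^\top\in\mathcal M_l$. The tangent space $T_X$ consists of the matrices $Z_1X+XZ_2$, and the orthogonal projection onto it is $\mathcal P_{T_X}Z=Z-P_U^\perp ZP_V^\perp$ [16]. The Riemannian gradient and the Gauss–Newton operator are

$$\operatorname{grad}F(X)=\mathcal P_{T_X}\mathcal P_\Omega(X-A),\qquad \mathcal H_X=\mathcal P_{T_X}\mathcal P_\Omega|_{T_X}.$$

In particular, $\langle\xi,\mathcal H_X\xi\rangle=\|\mathcal P_\Omega\xi\|^2$. With $\Delta=X-A$, direct expansion gives

$$\Delta+\Delta A^+\Delta=X+XA^+\Delta-AA^+X\in T_X. \tag{2}$$

The *gap* between two subspaces is the operator norm of the difference of their orthogonal projections. For equal dimensions, it is the sine of the largest principal angle. The following bound appears in [17] with an extra factor 2. We need the constant 1.

**Lemma 2.1.** *Let $X,Y\in\mathcal M_l$, and let $s_1$ and $s_2$ be the gaps between their column spaces and between their row spaces. Then*

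$$\operatorname{gap}(T_X,T_Y)^2=s_1^2+(1-s_1^2)s_2^2\le\|X-Y\|^2/\sigma_l(Y)^2.$$

*Proof.* Taking orthogonal complements preserves gaps. The normal space is the tensor product of the complements of the column and row spaces, and cosines of principal angles multiply under tensor products. The smallest cosine between the normal spaces is therefore $\sqrt{(1-s_1^2)(1-s_2^2)}$, which gives the equality. For the inequality,

$$\|X-Y\|^2\ge\|Y-P_UYP_V\|^2=\|P_U^\perp Y\|^2+\|P_UYP_V^\perp\|^2\ge\|P_U^\perp Y\|^2+(1-s_1^2)\|YP_V^\perp\|^2.$$

Finally, $\|P_U^\perp Y\|\ge s_1\sigma_l(Y)$ and $\|YP_V^\perp\|\ge s_2\sigma_l(Y)$. □

**Lemma 2.2.** *Suppose that $\|\mathcal P_\Omega y\|\ge\alpha\|y\|$ on a nonzero subspace $\mathcal E$, and that $\operatorname{gap}(\mathcal E,\mathcal E')\le\beta<\alpha$. Then $\|\mathcal P_\Omega y'\|\ge(\alpha-\beta)\|y'\|$ on $\mathcal E'$.*

*Proof.* Let $y'\in\mathcal E'$ be a unit vector, let $y\ne0$ be its projection onto $\mathcal E$, and put $z=y'-\mathcal P_\Omega y'$. The case $z=0$ is trivial. Otherwise, $\mathcal P_\Omega z=0$ and the triangle inequality for gaps between lines give

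$$\|\mathcal P_\Omega y'\|=\sin\angle(y',z)\ge\sin\angle(y,z)-\sin\angle(y,y')\ge\alpha-\beta.\qquad\square$$

Let $R_X(\xi)$ be a best approximation of $X+\xi$ of rank at most $l$.

**Lemma 2.3.** *For $\xi\in T_X$, we have $\|R_X(\xi)-X-\xi\|\le\min\{\|\xi\|,\,2\|\xi\|^2/\sigma_l(X)\}$.*

*Proof.* Comparison with $X$ gives the first bound, and hence the second when $\|\xi\|\ge\sigma_l(X)/2$. Otherwise write $\xi=UMV^\top+U_pV^\top+UV_p^\top$ with $U^\top U_p=0$ and $V^\top V_p=0$. Then compare with the rank-$l$ matrix $X+\xi+U_p(\Sigma+M)^{-1}V_p^\top$. □

### 2.2. Basic sampling estimates

From now on $A$ is fixed, and $\Omega$ contains each index independently with probability $p\in(0,1]$. The next two estimates are standard in kind; see [2] for the first and [7, 12] for the second.

**Lemma 2.4.** *For each $\eta\in(0,1)$ there is $K$ such that, if*

$$p\ge K\lambda\log N, \tag{3}$$

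*then with probability at least $1-N^{-13}$, for all $\xi\in T_A$, $a\in\mathbb R^m$ and $b\in\mathbb R^n$,*

$$(1-\eta)\sqrt p\,\|\xi\|\le\|\mathcal P_\Omega\xi\|\le(1+\eta)\sqrt p\,\|\xi\|, \tag{4}$$

$$\|\mathcal P_\Omega(ab^\top)\|\le(1+\eta)\sqrt p\,\|a\|\|b\|+\eta\sqrt{p/\lambda}\,\big(\|a\|\|b\|_\infty+\|a\|_\infty\|b\|\big). \tag{5}$$

*Proof.* The operator $\mathcal H_A$ has mean $p\mathcal I$ and is a sum of independent positive semidefinite operators of norm at most $2\lambda$. By the matrix Chernoff inequality [15, Theorem 1.1], its spectrum lies in $[(1-\eta)p,(1+\eta)p]$ except with probability $2N^2\exp(-\eta^2p/(6\lambda))$. This proves (4).

For any set $D$ of positions, $\mathbb E\exp(\eta|\Omega\cap D|)\le\exp(\eta(1+\eta)p|D|)$. By Markov's inequality and a union bound, except with probability $4N^{-18}$, all index sets $J_1,J_2$ satisfy

$$|\Omega\cap(J_1\times J_2)|\le(1+\eta)p|J_1||J_2|+10\eta^{-1}(|J_1|+|J_2|)\log N.$$

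Take $J_1=\{i:a_i^2>x\}$ and $J_2=\{j:b_j^2>y\}$, and integrate over $[0,\|a\|_\infty^2]\times[0,\|b\|_\infty^2]$. For $K\ge10\eta^{-3}$, taking square roots gives (5). □

## 3. The method

We analyze the following algorithm without modification.

**Algorithm 1** (RRGN [19]). Choose $X_0\in\mathcal M_l$, $\mu>0$, $\tau\in(0,2)$, numbers $\theta_k,\underline t,\rho\in(0,1)$, and $\sigma\in(0,\frac12)$. For $k=0,1,\dots$:

1. Put $g_k=\operatorname{grad}F(X_k)$ and stop if $g_k=0$. Otherwise put $\delta_k=\mu\|g_k\|^\tau$.
2. Run CG from zero on $(\mathcal H_{X_k}+\delta_k\mathcal I)\xi=-g_k$ until the residual $r_k=(\mathcal H_{X_k}+\delta_k\mathcal I)\xi_k+g_k$ satisfies $\|r_k\|\le\theta_k\|g_k\|$.
3. Put $t_k^*=-\langle g_k,\xi_k\rangle/\|\mathcal P_\Omega\xi_k\|^2$. Starting from $t=\max\{\underline t,t_k^*\}$, multiply $t$ by $\rho$ until $F(R_{X_k}(t\xi_k))\le F(X_k)+\sigma t\langle g_k,\xi_k\rangle$.
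4. Put $X_{k+1}=R_{X_k}(t\xi_k)$.

The first trial step has a decrease guarantee that involves neither $\delta_k$ nor $\theta_k$.

**Proposition 3.1.** *Suppose that $g_k\ne0$ and $\alpha\mathcal I\preceq\mathcal H_{X_k}\preceq\beta\mathcal I$ with $\alpha>0$. Then $t_k^*\ge1$, and $\zeta_k:=t_k^*\xi_k$ satisfies*

$$\|\mathcal P_\Omega\zeta_k\|^2=-\langle g_k,\zeta_k\rangle\ge\alpha\beta^{-2}\|g_k\|^2.$$

*Proof.* Drop the index $k$. The CG residual is orthogonal to $\xi$, so

$$\psi:=-\langle g,\xi\rangle=\|\mathcal P_\Omega\xi\|^2+\delta\|\xi\|^2\ge(\alpha+\delta)\|\xi\|^2.$$

Hence $t^*\ge1$. Since $\theta<1$, CG takes at least one step. Its model value $-\psi/2$ is at most the value after the first step, so $\psi\ge\|g\|^2/(\beta+\delta)$. Multiplying the two bounds gives $\psi^2\ge(\alpha/\beta)\|g\|^2\|\xi\|^2$. It remains to note that $\|\mathcal P_\Omega\zeta\|^2=-\langle g,\zeta\rangle=\psi^2/\|\mathcal P_\Omega\xi\|^2$. □

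## 4. Convergence

We work under the following assumption, with $K$ sufficiently large.

**Assumption A.** The target $A\in\mathcal M_l$ is fixed, and its entries are observed independently with probability

$$p\ge K\lambda\big(\log N+\log^2(2\lambda N)\big).$$

This has the same order as (3) whenever $\lambda N\le\exp(\sqrt{\log N})$. We also record what remains true under (3) alone.

### 4.1. A sampling inequality for all matrices of rank at most $l$

Fix $\beta\ge1$. For $s>0$, let $\mathcal Y_s$ be the set of matrices

$$Y=B_1V_*^\top+U_*B_2^\top+B_3B_4^\top\quad\text{with}\quad\|B_j\|^2\le\beta s,\quad\|B_j\|_{2,\infty}^2\le\beta\lambda\quad(1\le j\le4).$$

The factors $B_3$ and $B_4$ may have any number of columns.

**Lemma 4.1.** *For $\eta\in(0,\frac12)$ and $\beta\ge1$, there are $K$ and $s_0>0$ with the following property. Under Assumption A, with probability at least $1-N^{-11}$,*

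$$\|\mathcal P_\Omega Y\|\ge\sqrt p\,\big((1-\eta)\|Y\|-\eta\sqrt s\big)\quad\text{for all }s>0,\ Y\in\mathcal Y_s.$$

*Under (3) alone, the same holds for $s\le s_0$.*

The proof is in Appendix A. An arbitrary error $X-A$ does not have factors with bounded rows. We produce such factors by scaling down a few rows and columns, an idea related to the row reweighting in [5]. The scaling occurs only in the analysis.

**Proposition 4.2.** *Let $\sigma_l(A)=1$ and $\eta\in(0,\frac1{10}]$. There are $K$ and $s_0>0$, depending only on $\eta$, such that the following holds under Assumption A with probability at least $1-N^{-11}$. For every $X$ of rank at most $l$, there are a number $s\ge0$, a set $S_1$ of rows and a set $S_2$ of columns with*

$$\|Q_1(X-A)Q_2\|^2\le s,\qquad\lambda\max\{|S_1|,|S_2|\}\le\eta^2s,\qquad(1-\eta)\sqrt{ps}\le\|\mathcal P_\Omega(X-A)\|. \tag{6}$$

*Here $Q_i$ is the diagonal projection that sets the coordinates in $S_i$ to zero. Under (3) alone, the same holds for those $X$ with $\|X-A\|^2\le s_0$.*

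*Proof.* Let $\Delta=X-A$, which we may assume to be nonzero.

*Step 1: scaling.* Put $\gamma=\lambda/\eta^2$. The function

$$\sum_{i,j}x_iy_j\Delta_{ij}^2-\gamma\sum_i\log x_i-\gamma\sum_j\log y_j$$

attains its minimum on $(0,1]^m\times(0,1]^n$. At a minimizer, put

$$D_1=\operatorname{diag}(\sqrt{x_i}),\qquad D_2=\operatorname{diag}(\sqrt{y_j}),\qquad W=D_1\Delta D_2,\qquad s=\|W\|^2\le\|\Delta\|^2.$$

Let $S_1=\{i:x_i<1\}$ and $S_2=\{j:y_j<1\}$. By the optimality conditions, every row and column of $W$ has squared norm at most $\gamma$, with equality on $S_1$ and $S_2$. This gives the first two inequalities in (6).

*Step 2: the normal component of $W$ has small nuclear norm.* Let $\Pi_1$ and $\Pi_2$ project onto the column spaces of $D_1X$ and $D_2V_*$. Then $(I-\Pi_1)W(I-\Pi_2)=0$, so

$$W=\Pi_1W+(I-\Pi_1)W\Pi_2. \tag{7}$$

Moreover,

$$\|(I-\Pi_2)V_*\|\le\|(I-D_2)V_*\|\le\sqrt{\lambda|S_2|}\le\eta\sqrt s.$$

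To treat $\Pi_1$, put $G=(I-\Pi_1)D_1U_*$. We have $\|G\|_2\le1$ and

$$\|G\,\Sigma_*V_*^\top D_2\|^2=\|(I-\Pi_1)W\|^2\le s.$$

The matrix $I-V_*^\top D_2^2V_*$ is positive semidefinite with trace at most $\lambda|S_2|$. Since $\Sigma_*\succeq I$, at most $2\lambda|S_2|$ of the $l$ singular values of $\Sigma_*V_*^\top D_2$ are below $1/\sqrt2$. Evaluating $G$ on the left singular vectors of this matrix gives $\|G\|^2\le2s+2\lambda|S_2|$. Hence

$$\|(I-\Pi_1)U_*\|\le\|G\|+\eta\sqrt s\le2\sqrt s.$$

Because $\operatorname{rank}\Pi_1\le l$,

$$\|P_{U_*}^\perp\Pi_1\|^2=\operatorname{rank}\Pi_1-\|\Pi_1U_*\|^2\le\|(I-\Pi_1)U_*\|^2\le4s.$$

In the same way, $\|\Pi_2P_{V_*}^\perp\|^2\le\eta^2s$. Now (7) and the inequality $\|Z_1Z_2\|_*\le\|Z_1\|\|Z_2\|$ yield $\|P_{U_*}^\perp WP_{V_*}^\perp\|_*\le3s$. Splitting the SVD of this component evenly, we obtain

$$W=B_1V_*^\top+U_*B_2^\top+B_3B_4^\top,\qquad\|B_j\|^2\le3s.$$

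*Step 3: removing large factor rows.* Put $\beta_0=108\eta^{-4}$. Let $J_1$ index the rows in which $B_1$ or $B_3$ has squared norm above $\beta_0\lambda$. Define $J_2$ in the same way from $B_2$ and $B_4$. Then $|J_i|\le6s/(\beta_0\lambda)$.

Let $O_i$ set the coordinates in $J_i$ to zero, and put $Y=O_1WO_2$. By Step 1,

$$\|W-Y\|^2\le\gamma(|J_1|+|J_2|)\le\eta^2s/9.$$

Furthermore,

$$Y=O_1B_1V_*^\top+U_*(O_2B_2)^\top+\big[O_1B_3,\ O_1B_1,\ (O_1-I)U_*\big]\big[O_2B_4,\ (O_2-I)V_*,\ O_2B_2\big]^\top.$$

Since $\lambda|J_i|\le s$, this shows that $Y\in\mathcal Y_s$ with $\beta=3\beta_0$. Also $|Y_{ij}|\le|\Delta_{ij}|$. Lemma 4.1, applied with $\eta/3$, gives

$$\|\mathcal P_\Omega\Delta\|\ge\|\mathcal P_\Omega Y\|\ge\sqrt{ps}\,\big((1-\eta/3)^2-\eta/3\big)\ge(1-\eta)\sqrt{ps}.$$

The last assertion follows from $s\le\|\Delta\|^2$. □

### 4.2. The objective below the threshold

**Theorem 4.3.** *For each $\varepsilon\in(0,1)$, there are positive constants $K,c,C,s_0$, depending only on $\varepsilon$, with the following property. Under Assumption A, with probability at least $1-N^{-10}$, every $X$ with $\operatorname{rank}X\le l$ and $\omega(X)\le1-\varepsilon$ satisfies:*

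(i) $\sigma_l(X)\ge\varepsilon\sigma_l(A)/2$, *so that* $X\in\mathcal M_l$;

(ii) $cp\,\mathcal I\preceq\mathcal H_X\preceq Cp\,\mathcal I$;

(iii) $c\sqrt p\,\|X-A\|\le\|\mathcal P_\Omega(X-A)\|\le C\sqrt p\,\|X-A\|$;

(iv) $\|\operatorname{grad}F(X)\|\ge c\sqrt p\,\|\mathcal P_\Omega(X-A)\|$.

*Under (3) alone, the same holds for those $X$ that also satisfy $\|X-A\|^2\le s_0\sigma_l(A)^2$.*

*Proof.* Scale so that $\sigma_l(A)=1$. We work on the events of Lemma 2.4 and Proposition 4.2, with $\eta\le\varepsilon/10$ to be fixed at the end. Until then, the constants $c$ and $C$ depend on $\varepsilon$ but not on $\eta$. Put

$$\Delta=X-A,\qquad h=\|\mathcal P_\Omega\Delta\|/\sqrt p\le(1-\varepsilon)\sqrt p.$$

Take $s,S_i,Q_i$ from (6). For any $Z\in\mathbb R^{m\times n}$, define the $m\times n$ matrices

$$Z_{11}=Q_1ZQ_2,\quad Z_{21}=(I-Q_1)ZQ_2,\quad Z_{12}=Q_1Z(I-Q_2),\quad Z_{22}=(I-Q_1)Z(I-Q_2).$$

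By (6),

$$\|\Delta_{11}\|\le\sqrt s\le\frac h{1-\eta}\le(1-\varepsilon+\eta)\sqrt p,\qquad\|(I-Q_1)U_*\|,\ \|(I-Q_2)V_*\|\le\eta\sqrt p. \tag{8}$$

*Step 1: the main block.* From (8), $\sigma_l(A_{11})\ge1-\eta^2$. Therefore

$$\sigma_l(X)\ge\sigma_l(X_{11})\ge\varepsilon-\eta-\eta^2\ge\varepsilon/2,$$

which proves (i). The equality and the inequality in Lemma 2.1 give, respectively,

$$\operatorname{gap}(T_A,T_{A_{11}})\le2\eta\sqrt p,\qquad\operatorname{gap}(T_{A_{11}},T_{X_{11}})\le(1-\varepsilon+2\eta)\sqrt p.$$

By (4) and Lemma 2.2,

$$\|\mathcal P_\Omega\zeta\|\ge(\varepsilon-5\eta)\sqrt p\,\|\zeta\|\ge\tfrac\varepsilon2\sqrt p\,\|\zeta\|\quad\text{for all }\zeta\in T_{X_{11}}. \tag{9}$$

*Step 2: the remaining blocks.* Put

$$G_1=(I-Q_1)U_*(Q_1U_*)^+,\qquad W_1=X_{21}-G_1X_{11}.$$

Then $\|G_1\|\le\sqrt p$, $A_{21}=G_1A_{11}$ and $A_{22}=G_1A_{12}$. It follows that $W_1=\Delta_{21}-G_1\Delta_{11}$, and hence $\|\mathcal P_\Omega W_1\|\le3\sqrt p\,h$.

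Since $X_{11}$ and $X$ have the same rank, the rows of $W_1$ lie in the row space of $X_{11}$. Thus $W_1\in T_{X_{11}}$, and (9) gives $\|W_1\|\le Ch$. Consequently $\|\Delta_{21}\|\le Ch$.

The matrix $E_1=G_1+W_1X_{11}^+$ satisfies

$$X_{21}=E_1X_{11},\qquad E_1=(I-Q_1)E_1Q_1,\qquad\|E_1\|\le C\sqrt p.$$

The transposed argument gives $\|\Delta_{12}\|\le Ch$ and a matrix $E_2$ with the analogous properties, including $X_{12}=X_{11}E_2^\top$. Equality of the ranks forces $X_{22}=E_1X_{11}E_2^\top$. Therefore $\Delta_{22}=W_1E_2^\top+G_1\Delta_{12}$, and

$$\|\Delta\|\le Ch\le C\sqrt p,\qquad X=(I+E_1)X_{11}(I+E_2)^\top. \tag{10}$$

*Step 3: proof of (ii) and (iii).* The matrices $I+E_i$ are invertible because $E_i^2=0$. So every $\xi\in T_X$ equals $(I+E_1)\zeta(I+E_2)^\top$ for some $\zeta\in T_{X_{11}}$. Here $\zeta_{22}=0$, and each of the other three blocks of $\zeta$ lies in $T_{X_{11}}$. Moreover,

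$$\xi_{11}=\zeta_{11},\qquad\xi_{21}=\zeta_{21}+E_1\zeta_{11},\qquad\xi_{12}=\zeta_{12}+\zeta_{11}E_2^\top.$$

Applying (9) to $\zeta_{11}$ gives $\sqrt p\,\|\zeta_{11}\|\le C\|\mathcal P_\Omega\xi\|$. Applying it to $\zeta_{21}$ gives

$$c\sqrt p\,\|\zeta_{21}\|\le\|\mathcal P_\Omega\xi\|+\|E_1\|\|\zeta_{11}\|\le C\|\mathcal P_\Omega\xi\|,$$

and likewise for $\zeta_{12}$. As $\|\xi\|\le C\|\zeta\|$, the lower bound in (ii) follows.

For the upper bound, split $\xi\in T_X$ along $T_A$ and its orthogonal complement. By (4), Lemma 2.1 and (10),

$$\|\mathcal P_\Omega\xi\|\le(2\sqrt p+\|\Delta\|)\|\xi\|\le C\sqrt p\,\|\xi\|.$$

Together with (2), this gives

$$\|\mathcal P_\Omega\Delta\|\le C\sqrt p\,(\|\Delta\|+\|\Delta\|^2)+\|\Delta\|^2\le C\sqrt p\,\|\Delta\|.$$

This and (10) prove (iii).

*Step 4: proof of (iv).* Put $g=\operatorname{grad}F(X)$. Suppose that $h>0$ and $\|g\|\le\eta ph$. We derive a contradiction for small $\eta$.

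Let $a$ and $b$ be the vectors of row norms and column norms of $\Delta$. Write $\Delta=P_{U_*}^\perp X+P_{U_*}\Delta$. Each row of the second term has norm at most $\sqrt\lambda\,\|\Delta\|$. The $i$th row of the first term defines a tangent vector $\xi=e_ie_i^\top P_{U_*}^\perp X\in T_X$. The identity $\langle g,\xi\rangle=\langle\Delta,\mathcal P_\Omega\xi\rangle$ gives

$$\|\mathcal P_\Omega\xi\|^2\le\|e_i^\top g\|\,\|\xi\|+\sqrt\lambda\,\|\Delta\|\,\|\mathcal P_\Omega\xi\|.$$

Using (ii) and (10), we obtain

$$a_i\le C\sqrt\lambda+C\|e_i^\top g\|/p.$$

Hence there is a vector $a'$ with $0\le a'\le a$, $\|a'\|_\infty\le C\sqrt\lambda$ and $\|a-a'\|\le C\eta h$. The transposed argument gives a vector $b'$ with the same properties relative to $b$.

By (6), the rows of $\Delta$ indexed by $S_1$ have total norm at most $C\sqrt{\lambda|S_1|}+C\eta h\le C\eta h$. The same holds for the columns in $S_2$. Thus (8) gives the improved bound $\|\Delta\|\le(1+C\eta)h$.

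Since $\|A^+\|_2=1$, we have $|(\Delta A^+\Delta)_{ij}|\le a_ib_j$. By (5) and $h\le(1-\varepsilon)\sqrt p$,

$$\begin{aligned}\|\mathcal P_\Omega(\Delta A^+\Delta)\|&\le\|\mathcal P_\Omega(a'b'^\top)\|+C\eta h^2\\&\le(1+C\eta)\sqrt p\,h^2+C\eta\sqrt p\,h\le(1-\varepsilon+C\eta)\sqrt p\,h.\end{aligned}$$

Finally, (2) yields

$$ph^2=\langle g,\Delta+\Delta A^+\Delta\rangle-\langle\mathcal P_\Omega\Delta,\Delta A^+\Delta\rangle\le(1-\varepsilon+C\eta)ph^2.$$

Fix $\eta$ so that $C\eta<\varepsilon$. The last inequality is then impossible, and (iv) holds with $c=\eta$. □

### 4.3. Convergence rate

We can now prove the main result. Write $\omega_k=\omega(X_k)$.

**Theorem 4.4.** *Let $\varepsilon\in(0,1)$. There is $K$ depending only on $\varepsilon$, and there are $q\in(0,1)$ and $c,c_0,C>0$ depending only on $\varepsilon,\sigma,\rho$, with the following property. Under Assumption A, with probability at least $1-N^{-10}$, the statements below hold simultaneously for all $X_0\in\mathcal M_l$ satisfying*

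$$\|\mathcal P_\Omega(X_0-A)\|\le(1-\varepsilon)\,p\,\sigma_l(A) \tag{11}$$

*and all admissible $\mu,\tau,\underline t,\{\theta_k\}$.*

*Algorithm 1 is well defined, and it either stops at $A$ or converges to $A$. At every iteration,*

$$\omega_{k+1}\le\min\Big\{q,\ C\Big(\omega_k+\theta_k+\frac{\delta_k}p\Big)\Big\}\,\omega_k, \tag{12}$$

$$c\sqrt p\,\omega_k\le\frac{\|X_k-A\|}{\sigma_l(A)}\le C\sqrt p\,\omega_k, \tag{13}$$

*and at most $C\log(2/\theta_k)$ CG steps are needed. The convergence is Q-superlinear if $\theta_k\to0$. It has Q-order at least $1+\min\{\tau,1\}$ if $\theta_k=O(\|g_k\|^{\min\{\tau,1\}})$.*

*Under (3) alone, the same conclusions hold for all $X_0\in\mathcal M_l$ satisfying both (11) and $\|X_0-A\|\le c_0\sigma_l(A)$.*

*Proof.* We prove (12) for arbitrary positive numbers $\delta_k$, so we may scale to $\sigma_l(A)=1$. Work on the event of Theorem 4.3. Suppose that $\omega_k\le1-\varepsilon$ and $X_k\ne A$, and drop the index $k$. By (iii) and (iv), $g\ne0$.

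*Uniform decrease.* By Proposition 3.1 and (ii), the first trial step is $\zeta=t^*\xi$. Put $D=\|\mathcal P_\Omega\zeta\|^2=-\langle g,\zeta\rangle$. For $x\in[0,1]$,

$$\|\mathcal P_\Omega(\Delta+x\zeta)\|^2=p^2\omega^2-(2x-x^2)D.$$

This identity, Proposition 3.1, (ii) and (iv) give

$$cp^2\omega^2\le D\le p^2\omega^2,\qquad\|\zeta\|^2\le CD/p\le Cp\,\omega^2. \tag{14}$$

By Lemma 2.3 and (i), the retraction error $w_x=R_X(x\zeta)-X-x\zeta$ satisfies $\|w_x\|\le Cx^2D/p\le Cp\,\omega^2$. Therefore

$$F(R_X(x\zeta))\le F(X)-\tfrac12xD+p\omega\|w_x\|+\tfrac12\|w_x\|^2\le F(X)-\big(\tfrac12-C\omega x\big)xD.$$

The line search accepts whenever $C\omega x\le\frac12-\sigma$. So the accepted value satisfies $x\ge c$, and $x=1$ if $\omega$ is below a positive constant. Since $F(X)=p^2\omega^2/2$, (14) gives $\omega_{k+1}\le q\omega_k$ with $q<1$.

Theorem 4.3 now applies to $X_{k+1}$, which therefore has rank $l$. Induction proves that the algorithm is well defined, that (13) holds, and that the iterates reach or converge to $A$.

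*The second bound in (12).* If $x<1$, then $\omega\ge c$, and the bound follows by enlarging $C$. Suppose that $x=1$. The vector $\xi^\circ=-\mathcal H_X^{-1}g$ minimizes $\|\mathcal P_\Omega(\Delta+\cdot)\|$ on $T_X$. Comparing it with the negative of the tangent vector (2) gives

$$\|\mathcal P_\Omega(\Delta+\xi^\circ)\|\le\|\Delta\|^2\le Cp\,\omega^2.$$

Next, $\mathcal H_X(\xi-\xi^\circ)=r-\delta\xi$. By (ii) and (14), we have $\|g\|\le Cp^{3/2}\omega$ and $\|\xi\|\le\|\zeta\|\le C\sqrt p\,\omega$. Hence

$$\|\mathcal P_\Omega(\xi-\xi^\circ)\|\le Cp^{-1/2}(\theta\|g\|+\delta\|\xi\|)\le C(p\theta+\delta)\omega.$$

Since $t^*$ minimizes the linearized residual along $\xi$,

$$p\,\omega_{k+1}\le\|\mathcal P_\Omega(\Delta+\xi)\|+\|w_1\|\le C(p\omega+p\theta+\delta)\omega.$$

This proves (12). The stated orders follow from (12), (13) and $\delta_k=O(\omega_k^\tau)$. By (ii), the condition number of $\mathcal H_X+\delta\mathcal I$ is at most $C$, so the standard CG estimate gives the inner iteration count.

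*The case (3).* The analysis of a step used Theorem 4.3 only at its starting point. If that theorem applies at $X_0,\dots,X_k$, then

$$\|X_{k+1}-A\|\le\|X_k-A\|+2\|\zeta_k\|\le C\sqrt p\,\omega_0\le C\|X_0-A\|\le Cc_0.$$

Choose $c_0$ with $Cc_0\le\sqrt{s_0}$. Then the theorem applies at $X_{k+1}$, and the induction continues. □

**Remark 1.** Both assumptions of [19] hold under the hypotheses of Theorem 4.4. Lemma 2.3 and (i) give

$$F(R_{X_k}(\xi))\le F(X_k)+\langle g_k,\xi\rangle+C\|\xi\|^2\quad\text{for all }\xi\in T_{X_k}.$$

Also, the limit $A$ has zero residual and $\mathcal H_A\succ0$. Because $X_0$ may depend on $\Omega$, the theorem can be applied at any iterate of any run. Under Assumption A, a run therefore recovers $A$ as soon as one of its iterates satisfies (11).

**Remark 2.** Take $\tau=1$, $\mu\le1/(\sqrt p\,\sigma_l(A))$ and $\theta_k=\min\{\frac12,\|g_k\|/(p^{3/2}\sigma_l(X_k))\}$. Then (12) becomes $\omega_{k+1}\le\min\{q,C\omega_k\}\,\omega_k$. Hence $\omega_k\le2^{-2^{k-k_0}}$ for $k\ge k_0$, where $k_0$ depends only on $\varepsilon,\sigma,\rho$.

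## 5. Sharpness of the threshold

Singularities of the completion objective are known to obstruct descent methods [6]. Here we locate an obstruction just above the level in (11). First, the error bound (13) fails there for every target.

**Proposition 5.1.** *Let $\varepsilon\in(0,1)$ and $p\le\frac12$, and suppose that (3) holds with $K=K(\varepsilon)$. With probability at least $1-N^{-10}$, the set $\{X\in\mathcal M_l:\omega(X)\le1+\varepsilon\}$ is unbounded.*

*Proof.* Use (4) with $\eta=\varepsilon/3$. Let $u$ and $v$ be the last columns of $U_*$ and $V_*$. Let $J$ index the observed entries of the first row, and let $v_J$ agree with $v$ on $J$ and vanish elsewhere. Since $e_1v^\top\in T_A$, we have $\|v_J\|\le(1+\eta)\sqrt p<1$. Define

$$X(t)=A-\sigma_l(A)uv^\top+\sigma_l(A)(u+te_1)(v-v_J)^\top.$$

As $\langle v,v-v_J\rangle>0$, this matrix has rank $l$ whenever $1+tu_1\ne0$. Its norm tends to infinity with $t$.

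The term containing $t$ is unobserved, so $\mathcal P_\Omega(X(t)-A)=-\sigma_l(A)\mathcal P_\Omega(uv_J^\top)$. Since $uv_J^\top\in T_A$, (4) gives $\omega(X(t))\le(1+\eta)^2\le1+\varepsilon$. □

Second, recovery itself can fail at this level. Let $\mathbf 1\in\mathbb R^{n_0}$ be the vector of ones, and consider the block diagonal target

$$A=\operatorname{diag}(\mathbf 1\mathbf 1^\top,\kappa_2\mathbf 1\mathbf 1^\top,\dots,\kappa_l\mathbf 1\mathbf 1^\top),\qquad\kappa_j\ge1. \tag{15}$$

It has $N=ln_0$, $\lambda=1/n_0$ and $\sigma_l(A)=n_0$.

**Proposition 5.2.** *Let $A$ be given by (15), under the hypotheses of Proposition 5.1. With probability at least $1-N^{-10}$, problem (1) has a stationary point $X\ne A$ with $\omega(X)\le1+\varepsilon$. Algorithm 1 started there stops without recovering $A$.*

*Proof.* We replace the first block of $A$ by $uv^\top$ and keep the other blocks. The resulting matrix is stationary if $u,v\ne0$ and $(u,v)$ is a critical point of the squared residual of that block. All indices below refer to the first block.

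Put $d=pn_0\ge K\log N$ and $\eta=\varepsilon/100$. By (4) with accuracy $\eta/3$, every row and column contains between $(1-\eta)d$ and $(1+\eta)d$ observations. Let $J$ index the observed entries of row 1. Let $\Omega'$ be the set of observations with $i\ge2$ and $j\notin J$.

At least $n_0/3$ columns lie outside $J$. Condition on row 1, and apply the Chernoff argument for (4) to the all-ones submatrix with $i\ge2$, $j\notin J$. Except with probability $N^{-13}$, we obtain

$$\sum_{(i,j)\in\Omega'}(x_i+y_j)^2\ge\frac d4(\|x\|^2+\|y\|^2)\quad\text{whenever }\sum_{i\ge2}x_i=0. \tag{16}$$

Set $u_1=-z$ with $z\in[d/2,3d/2]$. For $i\ge2$, set $u_i=1+x_i$ with $\sum x_i=0$. For $j\notin J$, set $v_j=1+y_j$. For $j\in J$, choose $v_j$ by least squares, and let $d_j+1$ be the number of observations in column $j$. The squared residual is

$$f(z,x,y)=\sum_{(i,j)\in\Omega'}(x_i+y_j+x_iy_j)^2+\sum_{j\in J}(d_j+1-\psi_j),\qquad\psi_j=\frac{\big(\sum_{i:(i,j)\in\Omega}u_i\big)^2}{\sum_{i:(i,j)\in\Omega}u_i^2}.$$

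Restrict $(x,y)$ to a Euclidean ball whose radius $r_0$ is a small absolute constant. At the center, the first sum has zero gradient, and its Hessian is at least $(d/2)I$ by (16). By the degree bounds, this Hessian changes by $O(r_0d)$ on the ball.

Each $\psi_j$ involves at most $2d$ of the variables $x_i$. Its denominator has order $d^2$, and the sum in its numerator is $O(d)$. Its first and second partial derivatives in $x$ are thus $O(d^{-1})$ and $O(d^{-2})$. Consequently, the gradient of $\sum_{j\in J}\psi_j$ in $x$ has norm $O(\sqrt d)$, and its Hessian has norm $O(1)$.

For large $K$, the Hessian of $f(z,\cdot,\cdot)$ is therefore at least $(d/4)I$ on the ball. The minimizer has norm $O(d^{-1/2})$, so it is interior, and it depends smoothly on $z$. The minimum value is $\phi(z)=f(z,0,0)+O(1)$.

At $x=0$ we have $\psi_j=(d_j-z)^2/(d_j+z^2)$, where $|d_j-d|\le2\eta d$. This quantity is at most $4\eta^2$ at $z=d$, and at least $1/10$ at $z=d/2$ and $z=3d/2$. Since $|J|\ge(1-\eta)d$ is large, $\phi$ has an interior maximum.

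At the corresponding pair $(u,v)$, the derivative of the squared residual vanishes along the hyperplane $\sum_{i\ge2}u_i=n_0-1$. It also vanishes in the scaling direction $(u,-v)$, which is transversal to this hyperplane. Hence $(u,v)$ is critical. We have $uv^\top\ne\mathbf 1\mathbf 1^\top$ because $u_1<0<u_2$. Finally,

$$\phi(z)\le f(z,0,0)\le\sum_{j\in J}(d_j+1)\le(1+\eta)^2d^2.$$

Since $d=p\,\sigma_l(A)$, this gives $\omega(X)\le1+\eta$. □

## 6. Conclusions

For noiseless completion of an incoherent matrix of known rank under Assumption A, RRGN with high probability recovers the target from every point with residual at most $(1-\varepsilon)p\,\sigma_l(A)$. Its linear rate and inner iteration counts are independent of the dimension, rank and condition number. Suitable parameters give quadratic convergence. For $p\le1/2$, the leading constant of the threshold is optimal.

Unlike the conditional theorems of [19], our results require random sampling. We do not prove that a run started above the threshold eventually crosses it. We also leave open whether the term $\log^2(2\lambda N)$ can be removed without a distance condition on $X_0$.

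## A. Proof of Lemma 4.1

The proof combines three known devices: sign sketches for angles [4], a decomposition by entry size as in [11], and averaging over auxiliary randomness in the PAC-Bayesian manner [13]. Related estimates for factors with bounded rows appear in [8]. Here each row receives a sketch whose length is proportional to its squared norm, so the total length is proportional to $s/\lambda$.

*Proof.* Constants depend only on $\eta$ and $\beta$. Put $s_0=(\eta/(6\beta))^2$, and work on the event of Lemma 2.4 with accuracy $\eta/(4\beta)$. Taking vectors of ones in (5) and using $\lambda N\ge1$, we get $|\Omega|\le16pN^2$.

*Step 1: small $s$.* Let $Z=B_3B_4^\top$. Then $Y-Z\in T_A$ and $\|Z\|\le\beta s$. Applying (5) to the row norms of $B_3$ and $B_4$ gives

$$\|\mathcal P_\Omega Z\|\le\sqrt p\,(2\beta s+\eta\sqrt s/2).$$

Hence, by (4),

$$\|\mathcal P_\Omega Y\|\ge\sqrt p\,\big((1-\eta)\|Y\|-3\beta s-\eta\sqrt s/2\big).$$

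This proves the claim for $s\le s_0$, using only (3).

*Step 2: reduction for large $s$.* Put $\nu=\lambda N$. The sets $\mathcal Y_s$ increase with $s$ and are constant for $s\ge\nu$. It therefore suffices to prove

$$\|\mathcal P_\Omega Y\|^2\ge(1-\eta)p\|Y\|^2-\tfrac12\eta^2ps\quad\text{for all }Y\in\mathcal Y_s \tag{A.1}$$

for the values $s=2^js_0\le2\nu$ with $j\ge0$. Fix such a value and put $M=s/\lambda$. Since $p\le1$, we have $M\ge s_0K\log N\ge1$.

Divide the rows of $U_*,V_*,B_1,\dots,B_4$ by $\sqrt{\beta\lambda}$. Each entry of $y=Y/(\beta\lambda)$ is then a sum of three inner products of vectors in the unit ball, so $|y_{ij}|\le3$. Call the scaled rows of $B_1,\dots,B_4$ *free*. There are at most $4N$ free rows, and their squared norms sum to at most $4M$. After a common rotation of the rows of $B_3,B_4$ and padding with zeros, we may regard all rows as vectors in $\mathbb R^{2N}$.

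Set

$$\alpha=\frac\eta5,\qquad\chi=\frac{\eta^2s_0}{1100\beta^2\nu^2},\qquad L=\log\frac6\chi\le C\log(2\nu),\qquad t_k=\sqrt\chi\,(1+\alpha)^k.$$

Let $H$ be the first index with $t_H>3$. Then $H\le CL$ and $t_H\le4$.

*Step 3: a sketch at one scale.* Fix $0\le k\le H$ and put $u=\alpha t_k/18\le1$. Let $\mathbf g=(\mathbf g_1,\mathbf g_2,\dots)$ be independent standard Gaussian vectors in $\mathbb R^{2N}$, independent of $\Omega$. For each row $w$, record the integer $a_w=\lfloor\|w\|/u\rfloor$ and the signs of $\langle\mathbf g_i,w\rangle$ for $i\le\lceil5L\rceil a_w^2$.

For two rows $w,w'$, let $a=\min\{a_w,a_{w'}\}$. If $a=0$, estimate $\langle w,w'\rangle$ by zero, with error at most $u$. Otherwise let $\hat\vartheta$ be $\pi$ times the fraction of disagreements among their first $\lceil5L\rceil a^2$ signs, and use the estimate $u^2a_wa_{w'}\cos\hat\vartheta$.

Each disagreement has probability $\angle(w,w')/\pi$. By Hoeffding's inequality, $|\hat\vartheta-\angle(w,w')|\le1/a$ except with probability $2\exp(-10L/\pi^2)\le\chi/3$. When this bound holds, the error of the estimate is at most $2u+u^2a_wa_{w'}/a\le3u$. Adding three such estimates gives $\hat y_{ij}$ with

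$$\mathbb P_{\mathbf g}\big(|\hat y_{ij}-y_{ij}|>\alpha t_k/2\big)\le\chi. \tag{A.2}$$

Since $U_*$ and $V_*$ are fixed, the matrix $\hat y$ is determined by $\mathbf g$ and the record $z$ of the free rows. Let $\mathcal Z$ be the set of all lists of integers and signs of this format with $\sum a_w^2\le Q:=\lceil4M/u^2\rceil$. This set depends on neither $\mathbf g$ nor $\Omega$. We have $\sum a_w\le Q$ and $4N/Q\le\nu/s_0$, so

$$\log|\mathcal Z|\le\log\binom{4N+Q}Q+\lceil5L\rceil Q\le CLM/t_k^2.$$

*Step 4: counting large entries.* For $z\in\mathcal Z$, define

$$D(\mathbf g,z)=\{(i,j):|\hat y_{ij}|\ge(1+\alpha/2)t_k\},\qquad\Phi(\mathbf g,z)=\alpha(1-\alpha)p|D|-\alpha|\Omega\cap D|.$$

Since $1-e^{-\alpha}\ge\alpha(1-\alpha)$, we have $\mathbb E_\Omega e^{\Phi(\mathbf g,z)}\le1$. By Markov's inequality, except with probability $e^{-M}$ over $\Omega$,

$$\mathbb E_{\mathbf g}\sum_{z\in\mathcal Z}e^{\Phi(\mathbf g,z)}\le|\mathcal Z|e^M.$$

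There are at most $CL^2$ pairs $(s,k)$. For large $K$, the inequality holds for all of them except with probability $N^{-12}$.

Fix such an $\Omega$ and any $Y\in\mathcal Y_s$, and let $z(\mathbf g)$ be its record. Jensen's inequality gives

$$\mathbb E_{\mathbf g}\Phi(\mathbf g,z(\mathbf g))\le\log|\mathcal Z|+M.$$

By (A.2), a position with $|y_{ij}|\ge t_{k+1}$ belongs to $D$ with probability at least $1-\chi$. A position with $|y_{ij}|<t_k$ belongs to $D$ with probability at most $\chi$. Using $|\Omega|\le16pN^2$, we conclude that

$$\#\{(i,j)\in\Omega:|y_{ij}|\ge t_k\}\ge(1-\alpha)p\,\#\{(i,j):|y_{ij}|\ge t_{k+1}\}-17\chi pN^2-CLM/t_k^2. \tag{A.3}$$

*Step 5: summing the scales.* Put $t_{-1}=0$ and $b_k=t_k^2-t_{k-1}^2$. For $|x|\le3$,

$$\sum_{k=0}^Hb_k\mathbf 1_{\{|x|\ge t_k\}}\le x^2,\qquad\sum_{k=0}^Hb_k\mathbf 1_{\{|x|\ge t_{k+1}\}}\ge(1+\alpha)^{-4}x^2-\chi.$$

Also $\sum_kb_k\le16$, $b_k\le t_k^2$ and $(1-\alpha)(1+\alpha)^{-4}\ge1-\eta$. Multiply (A.3) by $b_k$ and sum over $k$ to obtain

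$$\|\mathcal P_\Omega y\|^2\ge(1-\eta)p\|y\|^2-273\chi pN^2-CL^2M.$$

Multiplying by $\beta^2\lambda^2$ gives

$$\|\mathcal P_\Omega Y\|^2\ge(1-\eta)p\|Y\|^2-\tfrac14\eta^2ps_0-C\lambda s\log^2(2\nu).$$

By Assumption A with $K$ large, the last term is at most $\eta^2ps/4$. This proves (A.1). The total failure probability is at most $N^{-13}+N^{-12}\le N^{-11}$. □
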